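\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,natbib}

\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{condition}{Condition}
\newtheorem{proposition}{Proposition}

\newcommand{\DID}{\mathrm{DID}}
\newcommand{\LDV}{\mathrm{LDV}}
\newcommand{\EB}{\mathrm{EB}}
\newcommand{\cD}{\mathcal D}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\cS}{\mathcal S}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\mathrm d}

\begin{document}

\title{An incompatibility between scale invariance and pooling invariance for difference-in-differences and its alternatives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Difference-in-differences and lagged-dependent-variable adjustment are often reported together as a bracket for a causal effect. A standard argument for the second method is that ignorability, unlike parallel trends, does not depend on the scale of the outcome. For the unit of analysis the roles are exchanged: parallel trends survives the pooling of units, ignorability need not, and pairing units at random can reverse the bracket. We ask whether any method has both invariances. We show that a continuous method that commutes with monotone transformations, and whose average effect is unchanged by random pairing, must be a fixed linear combination of the three observed distributions of untreated outcomes. This characterizes difference-in-differences. It also implies that the effect reported by any continuous scale-free adjustment for baseline imbalance can change sign under random pairing. We extend the result to assumptions that only bound the effect, and give three examples.
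\end{abstract}

\section{Introduction}

With a treated and a control group observed before and after an intervention, the two usual analyses are difference-in-differences, justified by \emph{parallel trends}, and lagged-dependent-variable adjustment, justified by \emph{ignorability}. \citet{AP} recommend reporting both because they bracket the effect when either assumption holds. \citet{DL} prove a nonparametric version of this bracketing relationship; \citet{PS} extend it and \citet{Dem} examine its limits. \citet{DL} also stress an advantage of ignorability: it is preserved by monotone transformations of the outcome. The same concern motivates the changes-in-changes model of \citet{AI}, and \citet{RS} show that parallel trends holds on every scale only if it holds for the distribution functions.

The scale is not the only arbitrary choice in such a study. The units in the examples of \citet{DL} include electoral districts and road segments, which could have been drawn twice as large. Parallel trends is indifferent to this choice. Conditional independence, in general, is not: its behavior under aggregation has been studied in causal discovery, where linearity is known to be a sufficient condition for preserving it \citep{DG,FGZ,LSZ}. Each end of the bracket thus has an invariance that the other lacks. Could some third method have both?

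In this paper, we show that no useful method does. Theorem \ref{thm:method} determines all continuous methods that commute with changes of scale and report the same average effect for single units and for random pairs. Among those that always return a probability distribution and make no adjustment when the groups are balanced, only the unadjusted comparison remains. Theorem \ref{thm:bounds} covers assumptions that are testable or only partially identifying. Theorem \ref{thm:order} shows that the stochastic monotonicity condition of \citet{DL} offers no way out. Whereas the papers above study one assumption under one operation, our results range over all methods and assumptions.

That invariance to aggregation forces linearity is an old theme \citep{Gorman}. Its closest recent instance is \citet[Theorem 5.5]{Huang}, who shows that a statistic invariant to \emph{all} ways of forming zones depends only on overall means. We require much less. Random pairing preserves regression slopes, and even some nonlinear adjustments, so the restriction arises only in combination with changes of scale. \citet{CR} prove an impossibility result of similar form about the units of measurement for outcomes with zeros.

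\section{Setup}

\subsection{Two identification formulas}

Let $G=1$ for the treated group and $G=0$ for the control group. Nobody is treated in period $t$, and only group $1$ is treated in period $t+1$. We observe $Y_t$ and $Y_{t+1}$, and write $Y_{t+1}(0)$ for the potential outcome without treatment. Covariates are held fixed throughout. Four distributions of untreated outcomes matter:
\[
\begin{array}{c|cc}
 & \text{period } t & \text{period } t+1\\ \hline
G=0 & A & C\\
G=1 & B & H
\end{array}
\]
The first three, with means $\mu_A,\mu_B,\mu_C$, are observed. The fourth, $H$, is counterfactual, and its mean $\mu_0$ determines the average effect on the treated, $\tau=E(Y_{t+1}\mid G=1)-\mu_0$.

Let $P$ be the joint distribution of $(Y_t,Y_{t+1})$ among the controls, with marginals $A$ and $C$. We call $D=(P,B)$ the \emph{observed law}. We omit the treated outcomes in period $t+1$, which say nothing about $H$ when treatment effects are unrestricted. We also hold fixed the share of treated units, which none of our operations changes.

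Let $r(y)=E(Y_{t+1}\mid G=0,Y_t=y)$. Parallel trends and ignorability identify $\mu_0$ by, respectively,
\[
\mu_{\DID}(D)=\mu_C+\mu_B-\mu_A,\qquad \mu_{\LDV}(D)=\int r(y)\,B(\dd y).
\]
\citet{DL} compare the two under the following conditions; we state the first in the form used in their proof.

\begin{condition}[Stationarity]\label{c:stat}
$\Delta(y)=r(y)-y$ is non-increasing.
\end{condition}

\begin{condition}[Stochastic monotonicity]\label{c:mono}
(a) $B$ is stochastically no larger than $A$; (b) $B$ is stochastically no smaller than $A$.
\end{condition}

Because $\mu_{\LDV}-\mu_{\DID}=\int\Delta\,\dd(B-A)$, Conditions \ref{c:stat} and \ref{c:mono}(a) give $\mu_{\DID}\le\mu_{\LDV}$, and Conditions \ref{c:stat} and \ref{c:mono}(b) give the opposite order.

\subsection{Changes of scale and changes of unit}

Let $\cD$ be the set of observed laws for which $P$ and $B$ have almost everywhere positive densities on $(0,1)^2$ and $(0,1)$. Outcomes are then bounded and the groups overlap. A method defined for a larger class of data is covered by restricting it to $\cD$. Convergence in $\cD$ means convergence of $P$ and $B$ in total variation.

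A \emph{change of scale} is an increasing bijection $\phi$ of $(0,1)$ such that $\phi$ and $\phi^{-1}$ are Lipschitz. Applying $\phi$ to the outcomes in both periods and both groups turns $(D,H)$ into $(\phi D,\phi H)$.

To \emph{pool} by $k$ is to draw $k$ units independently from the same group and regard them as one unit, whose outcome in each period is their average. This turns $(D,H)$ into $(D^{(k)},H^{(k)})$. We call the case $k=2$ \emph{pairing}. Pooling involves no interference and no selective formation of the new units, so a method that is insensitive to the unit of analysis should at least be insensitive to pairing. Both operations map $\cD$ into itself, and both preserve Condition \ref{c:mono}.

\section{Theory}

We first describe what pooling does to the bracket, and then turn to arbitrary methods and assumptions. All proofs are in the appendix.

\subsection{The bracket under pooling}\label{sec:bracket}

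Pooling preserves means, so it leaves $\mu_{\DID}$ unchanged. It also preserves the linear adjustment
\begin{equation}\label{eq:linear}
\mu_C+\beta(P)(\mu_B-\mu_A),
\end{equation}
where $\beta(P)$ is the least squares slope of $Y_{t+1}$ on $Y_t$ among the controls, because variances and covariances are both divided by $k$. The problem is therefore invisible in the linear setting of \citet{AP}.

The nonparametric formula $\mu_{\LDV}$ does move. Let $P_\theta$ be the distribution proportional to $e^{\theta Y_t}P$, with $\theta$ chosen so that $Y_t$ has mean $\mu_B$. Let $\mu_{\EB}(D)$ be the mean of $Y_{t+1}$ under $P_\theta$. This is the estimand of entropy balancing on the lagged outcome \citep{Hain}.

\begin{proposition}\label{prop:limit}
For every $D\in\cD$, $\mu_{\LDV}(D^{(k)})\to\mu_{\EB}(D)$ as $k\to\infty$. Under Conditions \ref{c:stat} and \ref{c:mono}(a), $\mu_{\DID}(D)\le\mu_{\EB}(D)$. If in addition $A$ has a log-concave density, then $\mu_{\DID}(D)\le\mu_{\LDV}(D^{(k)})$ for every $k$. Under Condition \ref{c:mono}(b) the inequalities are reversed.
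\end{proposition}

The limit is an instance of the Gibbs conditioning principle \citep{VC}, and the statement for finite $k$ follows from a theorem of \citet{Efron}. Without log-concavity the order can fail at $k=2$, as Section \ref{sec:reverse} shows. The limit $\mu_{\EB}$ is itself unchanged by pooling. However, it balances the mean of $Y_t$ on one particular scale, so one invariance has been gained at the cost of the other. We next show that this cost cannot be avoided.

\subsection{A characterization of invariant methods}

A \emph{method} is a map $\Psi$ that assigns to each $D\in\cD$ a finite signed measure $\Psi(D)$ on $(0,1)$ of total mass one, intended as a substitute for $H$. We write $\mu_\Psi(D)$ for its mean. A method is \emph{proper} if $\Psi(D)$ is always a probability distribution. We consider three conditions.

\begin{condition}[Equivariance]\label{c:eq}
$\Psi(\phi D)=\phi\Psi(D)$ for every $D\in\cD$ and every change of scale $\phi$.
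\end{condition}

\begin{condition}[Continuity]\label{c:cont}
If $D_n\to D$ in $\cD$, then $\int f\,\dd\Psi(D_n)\to\int f\,\dd\Psi(D)$ for every bounded continuous $f$ on $(0,1)$.
\end{condition}

\begin{condition}[Pooling invariance]\label{c:pool}
$\mu_\Psi(D^{(2)})=\mu_\Psi(D)$ for every $D\in\cD$.
\end{condition}

We call a proper equivariant method \emph{scale free}. The name is justified by an observation of \citet{RS}: an assumption that identifies $\mu_0$ on every scale identifies $H$. If the assumption is preserved by changes of scale and is compatible with every $D\in\cD$, it therefore defines a scale-free method. Ignorability defines
\[
\Psi_{\LDV}(D)=\int P(Y_{t+1}\in\cdot\mid Y_t=y)\,B(\dd y),
\]
and changes-in-changes defines the method with distribution function $B\circ A^{-1}\circ C$. Difference-in-differences corresponds to $\Psi_{\DID}(D)=C+B-A$, which is equivariant but not proper. Where it fails to be a distribution, parallel trends cannot hold on all scales at once.

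All three methods are continuous, as we verify in the appendix. Continuity is a mild requirement: without it, some $\int f\,\dd\Psi(D)$ has no estimator that is uniformly consistent in a neighborhood of $D$. Condition \ref{c:pool} concerns only the average effect and only pairs.

\begin{theorem}\label{thm:method}
A method satisfies Conditions \ref{c:eq}--\ref{c:pool} if and only if there are constants $w_1,w_2,w_3$, summing to one and not depending on $D$, such that
\[
\Psi(D)=w_1A+w_2B+w_3C\qquad\text{for all } D\in\cD .
\]
\end{theorem}

In particular, such a method makes no use of the dependence between the two periods. To pin down the weights, say that a method \emph{respects balance} if $\Psi(D)=C$ whenever $B=A$. The three methods above do.

\begin{corollary}\label{cor:did}
A method that satisfies Conditions \ref{c:eq}--\ref{c:pool} and respects balance has the form $C+\beta(B-A)$ for a constant $\beta$. If it also returns $B$ whenever $C=A$, it is difference-in-differences. If instead it is proper, it is the unadjusted comparison $\Psi(D)=C$.
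\end{corollary}

We thus recover the form \eqref{eq:linear}, but the coefficient must be fixed in advance and cannot be learned from the data. The last statement has the following practical meaning.

\begin{corollary}\label{cor:sign}
Consider any continuous scale-free method that respects balance, other than the unadjusted comparison. There is a population in which the average effects that it reports for single units and for random pairs have opposite signs.
\end{corollary}

None of the conditions in Theorem \ref{thm:method} can be dropped. The method $C+\beta(P)(B-A)$ violates only equivariance, and $\Psi_{\LDV}$ violates only pooling invariance. The method that returns $B$ when $C=A$, and $C$ otherwise, violates only continuity. It is pooling invariant because, by moment generating functions, $C^{(2)}=A^{(2)}$ if and only if $C=A$.

\subsection{Invariant assumptions}

An assumption need not define a method: it may rule out some observed laws, or determine $H$ only up to a set. In general, we identify an \emph{assumption} with the set $\cM$ of pairs $(D,H)$ that it allows, where $D\in\cD$ and $H$ is a distribution on $(0,1)$. We call $\cM$ \emph{doubly invariant} if $(D,H)\in\cM$ implies $(D^{(2)},H^{(2)})\in\cM$ and $(\phi D,\phi H)\in\cM$ for every change of scale $\phi$. Examples are $H=C$, which randomization justifies, and $H=B$, which justifies a before-after comparison.

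Call $D$ \emph{crossing} if the three observed means are equal on some scale. Crossing laws are dense in $\cD$ (Lemma \ref{lem:dense}). Let $U\in\cD$ be the observed law in which $P$ and $B$ are uniform. Under $U$ the groups are balanced, there is no trend, and the lagged outcome predicts nothing.

\begin{theorem}\label{thm:bounds}
Suppose that a doubly invariant assumption $\cM$ allows at least one pair $(D,H)$ with $D$ crossing and $H\notin\{A,B,C\}$. Then it allows a sequence $(D_n,H_n)$ such that $D_n\to U$ and the mean of $H_n$ converges to $0$ or to $1$.
\end{theorem}

Theorem \ref{thm:bounds} requires neither point identification nor continuity. It leaves a doubly invariant assumption two options. Either it sets the counterfactual equal to an observed distribution at every crossing law that it allows, or one of its bounds on $\mu_0$ approaches the worst-case bound on data that look like a randomized experiment.

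In the second case, let $[L,R]\subset[0,1]$ be a confidence interval for $\mu_0$ with coverage $1-\alpha$ over $\cM$, at any fixed sample size. The distribution of the sample under $D_n$ converges in total variation to that under $U$. Under $U$, therefore, $\mathrm{pr}(L=0)\ge1-\alpha$ or $\mathrm{pr}(R=1)\ge1-\alpha$.

The conclusion cannot be strengthened to both endpoints. The assumption that $H$ is stochastically no smaller than $C$, a form of monotone treatment selection \citep{MP}, is doubly invariant and gives an informative lower bound.

The proofs of Theorems \ref{thm:method} and \ref{thm:bounds} use crossing laws, which violate Condition \ref{c:mono} unless $B=A$. Because Condition \ref{c:mono} is preserved by both operations, one might hope for a doubly invariant identification formula on the laws that satisfy it. Only the trivial ones exist.

\begin{theorem}\label{thm:order}
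Let $\cD'$ be $\cD$, or its subset satisfying Condition \ref{c:mono}(a), or its subset satisfying Condition \ref{c:mono}(b). Suppose that $\cM=\{(D,\Psi(D)):D\in\cD'\}$ is a doubly invariant assumption, and that $\Psi$ is continuous on $\cD'$ in the sense of Condition \ref{c:cont}. Then one of the identities $\Psi(D)=A$, $\Psi(D)=B$ or $\Psi(D)=C$ holds throughout $\cD'$.
\end{theorem}

\section{Examples}

The proofs use large pools and severe changes of scale. The following examples, which lie outside $\cD$ but allow exact calculation, concern pairing on the original scale.

\subsection{A reversed bracket}\label{sec:reverse}

Let $Y_t$ take the values $0,3,4,6$, with probabilities $.25,.10,.40,.25$ among the controls and $.25,.40,.10,.25$ among the treated. In both groups, let $Y_{t+1}(0)$ given $Y_t$ be binomial with $\min(Y_t,4)$ trials and success probability $.9$. Ignorability holds, as do Conditions \ref{c:stat} and \ref{c:mono}(a). We find $\mu_{\DID}=2.31$ and $\mu_{\LDV}=\mu_0=2.34$.

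The total lagged outcome of a pair reveals its composition, except that a total of $6$ can be $\{0,6\}$ or $\{3,3\}$. These compositions have expected average outcomes $1.8$ and $2.7$. Their probabilities are $.125$ and $.01$ among the controls, and $.125$ and $.16$ among the treated. Hence
\[
\mu_{\LDV}(D^{(2)})=2.34+.285\times\frac{.125\times1.8+.01\times2.7}{.135}-(.125\times1.8+.16\times2.7)=2.215,
\]
which is on the other side of $\mu_{\DID}$. If the treated mean in period $t+1$ is $2.33$, the true effect is $-.01$. The bracket for $\tau$ is $[-.01,.02]$ from single units and $[.02,.115]$ from pairs. The latter contains neither the truth nor zero.

\subsection{Normal outcomes with unequal variances}

Let $Y_t$ be $N(0,\sigma_0^2)$ among the controls and $N(\delta,\sigma_1^2)$ among the treated, and let $r(y)=\alpha+\beta y+\gamma y^2$. Given that a control pool has average $\bar y$, each member has second moment $\bar y^2+\sigma_0^2(1-1/k)$. Averaging over the treated pools gives
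\[
\mu_{\LDV}(D^{(k)})-\mu_{\LDV}(D)=\gamma(\sigma_0^2-\sigma_1^2)(1-1/k).
\]
The drift is the product of the curvature of the regression and the imbalance in variances. Half of its limiting value is reached at $k=2$.

\subsection{Rumble strips and crashes}

We use the crash counts in Table 1 of \citet{DL}, coding ``three or more'' as three. For single road segments, the empirical law gives $\mu_{\DID}=.3952$ and $\mu_{\LDV}=.4378$, in agreement with their analysis. Convolving the empirical law with itself gives $\mu_{\LDV}=.4382$ for pairs. In this study, whose controls were matched on past crashes, random pairing barely affects the bracket.

\section{Discussion}

In the two-period two-group design, a continuous and proper adjustment for baseline imbalance must depend on the scale of the outcome or on the unit of analysis. An analyst who invokes parallel trends is expected to defend the scale. One who invokes ignorability or changes-in-changes should likewise defend the unit, for example as the level at which treatment was decided. Comparing $\mu_{\LDV}$ with $\mu_{\EB}$ is a simple check on how much random pooling would matter.

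Some questions remain. First, our theorems are qualitative, and we do not know the smallest worst-case discrepancy that a scale-free method can achieve under pairing. Second, Theorem \ref{thm:order} requires the whole assumption to survive pairing; we do not know whether Theorem \ref{thm:method}, which constrains only the mean, holds on the laws satisfying Condition \ref{c:mono}. Third, our results do not cover methods defined only for discrete outcomes.

\appendix
\section*{Appendix: Proofs}

The main idea is to combine the two operations so that the observed law converges to a normal one, and to apply continuity at the limit. The use of a small amount of mass in the tails to control means is in the spirit of \citet{BS}.

Write $Q(f)=\int f\,\dd Q$ and $v_D(f)=(A(f),B(f),C(f))\in\R^3$. Let $\cK$ be the convex cone of Lipschitz functions on $(0,1)$ whose slopes are bounded below by a positive constant. These are exactly the increasing affine functions of changes of scale, so $D$ is crossing if and only if $v_D(f)=0$ for some $f\in\cK$. We repeatedly use that
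\begin{equation}\label{eq:cone}
f\in\cK \text{ and } h \text{ Lipschitz}\quad\Longrightarrow\quad f+sh\in\cK \text{ for all small } |s| .
\end{equation}
In particular, $\cK$ spans the Lipschitz functions, which determine finite signed measures. By linear algebra, a finite signed measure $Q$ is a linear combination of $A,B,C$ if and only if $Q(h)=0$ for every Lipschitz $h$ with $v_D(h)=0$.

The first lemma is a triangular-array form of the central limit theorem of \citet{Prok}.

\begin{lemma}\label{lem:clt}
Let $Q_k$ be distributions on a fixed bounded subset of $\R^d$, such that $\sqrt k$ times the mean converges to $m$ and the covariance converges to $\Sigma$. Suppose that $Q_k\ge\eta\nu$ for large $k$, where $0<\eta<1$ and $\nu$ is uniform on a fixed box. Then $k^{-1/2}$ times the sum of $k$ independent draws from $Q_k$ converges in total variation to $N(m,\Sigma)$, and $\Sigma$ is nonsingular. The same holds, with $m=0$, if $Q_k$ is a fixed distribution with a density, bounded support and mean zero.
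\end{lemma}

\noindent{\it Proof.}
Write $Q_k=\eta\nu+(1-\eta)R_k$. With probability tending to one, at least $j=\lfloor\eta k/2\rfloor$ draws come from $\nu$, so conditioning on this event changes the distribution by $o(1)$ in total variation. Given the event, the normalized sum is distributed as $V_k+W_k$ with independent terms, where $V_k$ is $k^{-1/2}$ times the centered sum of $j$ draws from $\nu$. By the local limit theorem for uniform summands, $V_k$ converges in total variation to a nonsingular normal vector $V$.

By Lindeberg's theorem, $V_k+W_k$ converges weakly to $N(m,\Sigma)$. Dividing characteristic functions shows that $W_k$ converges weakly to some $W$. The density of $V+W_k$ then converges pointwise to that of $V+W\sim N(m,\Sigma)$, and Scheff\'e's lemma gives the first claim.

For the second, group the summands in pairs. The convolution square of a truncation of the density is continuous and not identically zero, so the distribution of a pair sum dominates some $\eta\nu$. A leftover summand is a vanishing independent shift and does not affect the limit. \qed

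\medskip
We now define the combined operation. Let $k$ run over powers of two, and let $f_k\in\cK$ converge uniformly to a function that is negative at $0$ and positive at $1$. For a pool with outcomes $y_1,\ldots,y_k$ in a given period, put
\[
S_k=k^{-1/2}\sum_{i=1}^k f_k(y_i).
\]
Its range is a bounded open interval $I_k$, which contains $[-k^{1/4},k^{1/4}]$ for large $k$. Let $\Phi_k$ be the increasing bijection from $I_k$ to $(0,1)$ that equals the standard normal distribution function $\Phi$ on $[-k^{1/4},k^{1/4}]$ and is linear on the two remaining pieces. Let $T_k$ be the operation that assigns the outcome $\Phi_k(S_k)$ to the pool. It consists of a change of scale, repeated pairing, and another change of scale.

Call an observed law \emph{probit-normal} if it results from applying $\Phi$ to nonsingular normal outcomes, and \emph{centered} if the three normal means are zero. Let $N_m$ be the probit-normal law with normal means $m=(m_1,m_2,m_3)$ for $A,B,C$, unit variances and zero correlation. These laws belong to $\cD$, and $N_0=U$.

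For $0<\epsilon<1/2$, to \emph{pad} $D$ is to replace it by $(1-\epsilon)\tilde D+\epsilon U$, where $\tilde D$ is the image of $D$ under $y\mapsto\epsilon+(1-2\epsilon)y$. For a padded law, define
\[
g(y)=\{\min(y-\epsilon,0)+\max(y-1+\epsilon,0)\}/\sigma .
\]
This function is non-decreasing, vanishes on the support of $\tilde D$, and has mean zero under the uniform distribution. Hence it has mean zero and the same variance under all three marginals of the padded law, and $g(Y_t)$ and $g(Y_{t+1})$ are uncorrelated among the controls. We choose $\sigma$ to make the variance one.

\begin{lemma}\label{lem:limit}
(i) Suppose that $f\in\cK$ and $v_D(f)=0$, and take $f_k=f$. Then $T_kD$ converges to the centered probit-normal law whose normal variances and covariance are those of the outcomes transformed by $f$.

(ii) Suppose that $D$ is padded and $\psi\in\cK$, and take $f_k=g+\psi/\sqrt k$. Then $T_kD\to N_m$, where $m=v_D(\psi)$.
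\end{lemma}

\noindent{\it Proof.}
Apply Lemma \ref{lem:clt} to $S_k$, with $d=2$ for the controls and $d=1$ for the treated. In (ii), the $f_k$ are uniformly Lipschitz and their ranges eventually contain a fixed interval, so the component $\epsilon U$ supplies the lower bound $\eta\nu$. Finally, $\Phi_k(S_k)=\Phi(S_k)$ with probability tending to one. \qed

\medskip
Let $\cD^\circ$ be the set of $D\in\cD$ for which $A,B,C$ are linearly independent, or equivalently, $B-A$ and $C-A$ are.

\begin{lemma}\label{lem:dense}
The crossing laws are dense in $\cD$, and $\cD^\circ$ is open and dense. The padded versions of $D$ converge to $D$ as $\epsilon\to0$. Padding preserves crossing, membership in $\cD^\circ$, and Condition \ref{c:mono}.
\end{lemma}

\noindent{\it Proof.}
Given $D$ and $\delta\in(0,1)$, choose a change of scale $\phi$ so close to $1/2$ on a large subinterval that the three means of $\phi D$ are within $\delta/4$ of $1/2$. Choose $D'\in\cD$ so that all three means of $(1-\delta)\phi D+\delta D'$ equal $1/2$; the required means of $D'$ lie in $(1/4,3/4)$. Then $(1-\delta)D+\delta\phi^{-1}D'$ is crossing and is within $\delta$ of $D$.

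A law is in $\cD^\circ$ if and only if $\det\{v_D(h_1),v_D(h_2),v_D(h_3)\}\neq0$ for some Lipschitz $h_1,h_2,h_3$. This is an open condition. Along a segment ending at a member of $\cD^\circ$, such a determinant is a nonzero polynomial, which gives density.

Convergence under padding follows from the continuity of translations and dilations in $L^1$. Padding replaces $B-A$ and $C-A$ by $1-\epsilon$ times their images under an increasing affine map, which preserves the three stated properties. \qed

\medskip
\noindent{\it Proof of Proposition \ref{prop:limit}.}
Let $\bar Y_t$ and $\bar Y_{t+1}$ be the pool averages, and let $r_k(\bar Y_t)$ be the regression of $\bar Y_{t+1}$ on $\bar Y_t$ among the controls. This regression is the same under $P$ and $P_\theta$, because the likelihood ratio for a pool is a function of $\bar Y_t$. Under $P_\theta$, $\bar Y_{t+1}\to\mu_{\EB}$ in $L^1$, and hence $r_k(\bar Y_t)\to\mu_{\EB}$ in $L^1$.

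By Lemma \ref{lem:clt}, the distributions of $\sqrt k(\bar Y_t-\mu_B)$ under $P_\theta$ and under $B$ converge in total variation to two mutually absolutely continuous normal distributions. Therefore $r_k(\bar Y_t)\to\mu_{\EB}$ in probability under $B$ as well. Since $0\le r_k\le1$, its mean $\mu_{\LDV}(D^{(k)})$ has the same limit.

Under Condition \ref{c:mono}(a), $\theta\le0$, so the first marginal $A_\theta$ of $P_\theta$ is stochastically no larger than $A$. Condition \ref{c:stat} then gives $\mu_{\EB}-\mu_{\DID}=A_\theta(\Delta)-A(\Delta)\ge0$.

\citet{Efron} proves that, for independent variables with log-concave densities, the conditional expectation of a coordinatewise non-decreasing function given their sum is non-decreasing in the sum. Now $r_k(y)-y$ is the conditional expectation of the pool average of $\Delta$ given $\bar Y_t=y$, so it is non-increasing. Thus $D^{(k)}$ satisfies Conditions \ref{c:stat} and \ref{c:mono}(a), which gives the inequality for every $k$. Case (b) is symmetric. \qed

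\medskip
\noindent{\it Continuity of the three methods.}
For $\Psi_{\DID}$, continuity is immediate. For changes-in-changes, it follows from the uniform convergence of continuous, strictly increasing distribution functions on $[0,1]$ and of their inverses. For $\Psi_{\LDV}$, let $|f|\le1$, and let $u_n$ and $u$ be the regressions of $f(Y_{t+1})$ on $Y_t$ under densities $p_n$ and $p$, whose first marginals are $a_n$ and $a$. Then
\[
\int|u_n-u|\,a\le\int|u_na_n-ua|+\int|a_n-a|\le2\|p_n-p\|_1 .
\]
So $u_n\to u$ in $A$-measure, and hence in $B$-measure. Boundedness gives $B_n(u_n)\to B(u)$. \qed

\medskip
\noindent{\it Proof of Theorem \ref{thm:method}.}
A fixed combination clearly satisfies the three conditions. Conversely, suppose that $\Psi$ satisfies them. The function $q_k=k^{-1/2}\Phi_k^{-1}$ recovers the pool average of $f_k$ from the outcome produced by $T_k$. Since $\Psi$ has total mass one, equivariance and repeated use of pooling invariance give
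\begin{equation}\label{eq:key}
\Psi(D)(f_k)=\Psi(T_kD)(q_k).
\end{equation}
Likewise, $v_D(f_k)=v_{T_kD}(q_k)$.

\emph{Step 1: if $f\in\cK$ and $v_D(f)=0$, then $\Psi(D)(f)=0$.}
Take $f_k=f$. By Lemma \ref{lem:limit}(i) and continuity, $\Psi(T_kD)$ converges weakly. A weakly convergent sequence of finite signed measures on a Polish space is bounded in variation, and its variation measures are uniformly tight \citep[Theorem 8.6.2]{Bog}. The functions $q_k$ are bounded by $\sup|f|$ and tend to zero uniformly on compact subsets of $(0,1)$. The right side of \eqref{eq:key} therefore tends to zero.

\emph{Step 2: on $\cD^\circ$, $\Psi(D)=w_1(D)A+w_2(D)B+w_3(D)C$ with $w$ continuous.}
First let $D$ be crossing, with $f\in\cK$ and $v_D(f)=0$. If $h$ is Lipschitz and $v_D(h)=0$, then \eqref{eq:cone} and Step 1, applied to $f$ and to $f+sh$, give $\Psi(D)(h)=0$. Hence $\Psi(D)$ is a linear combination of $A,B,C$.

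Now fix a point of $\cD^\circ$, and choose Lipschitz $h_1,h_2,h_3$ such that the vectors $v_D(h_j)$ are linearly independent for all $D$ in a neighborhood of it. The equations $w(D)\cdot v_D(h_j)=\Psi(D)(h_j)$ define a continuous function $w$ there. The claimed representation holds at the crossing laws in the neighborhood, and so throughout it, by Lemma \ref{lem:dense} and continuity. The weights are unique by linear independence.

\emph{Step 3: comparison with a normal law.}
Let $D\in\cD^\circ$ be padded, and let $\psi\in\cK$ be such that $m=v_D(\psi)$ has distinct coordinates. Take $f_k=g+\psi/\sqrt k$. Normal distributions with equal variances and distinct means are linearly independent, so $N_m\in\cD^\circ$. By Lemma \ref{lem:limit}(ii), $T_kD\to N_m$, and in particular $T_kD\in\cD^\circ$ for large $k$. Because $v_D(f_k)=v_{T_kD}(q_k)=m/\sqrt k$, equation \eqref{eq:key} becomes $w(D)\cdot m=w(T_kD)\cdot m$. Letting $k\to\infty$ gives
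\begin{equation}\label{eq:normal}
w(D)\cdot m=w(N_m)\cdot m .
\end{equation}

\emph{Step 4: the weights are constant.}
For $D\in\cD^\circ$, the map $v_D$ sends the Lipschitz functions onto $\R^3$, so $v_D(\cK)$ is an open cone by \eqref{eq:cone}. By Lemma \ref{lem:dense}, there is a padded crossing law $D^*\in\cD^\circ$. Its cone contains the origin, and hence equals $\R^3$. With $w^*=w(D^*)$, equation \eqref{eq:normal} gives $w(N_m)\cdot m=w^*\cdot m$ for every $m$ with distinct coordinates.

For any other padded $D\in\cD^\circ$, equation \eqref{eq:normal} now gives $w(D)\cdot m=w^*\cdot m$ on a nonempty open set of $m$, so $w(D)=w^*$. Such laws are dense, and continuity extends the representation to all of $\cD$. The weights sum to one because $\Psi(D)$ has total mass one. \qed

\medskip
\noindent{\it Proof of Corollaries \ref{cor:did} and \ref{cor:sign}.}
Taking $B=A\ne C$ in Theorem \ref{thm:method} gives $w_3=1$ and $w_2=-w_1$, which we call $\beta$. Under the second requirement of Corollary \ref{cor:did}, taking $C=A\ne B$ gives $\beta=1$. If $\beta>0$, the measure $C+\beta(B-A)$ is negative on an interval that carries nearly all the mass of $A$ and nearly none of the mass of $B$ or $C$. If $\beta<0$, exchange the roles of $A$ and $B$. A proper method therefore has $\beta=0$.

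It follows that the method in Corollary \ref{cor:sign} has $\mu_\Psi(D^{(2)})\neq\mu_\Psi(D)$ for some $D$. Both numbers lie in $(0,1)$. Let the treated outcomes in period $t+1$ have a mean strictly between them; this mean is unchanged by pairing. \qed

\medskip
\noindent{\it Proof of Theorem \ref{thm:bounds}.}
After a change of scale, the three observed means equal some number $c$.

\emph{Step 1: pooling moves $H$ out of the span of $A,B,C$.}
We use a Wronskian argument familiar from the study of powers of polynomials \citep{Rez}. Let $\kappa_1,\ldots,\kappa_\ell$ be the cumulant generating functions of the distinct distributions among $A,B,C,H$. They are distinct, real analytic on $\R$, and zero at the origin. Hence their derivatives are pairwise distinct at some point $s_0$.

The $j$th derivative of $e^{k\kappa_i}$ equals $e^{k\kappa_i}$ times $(k\kappa_i')^j$ plus terms of lower degree in $k$. Thus the Wronskian of $e^{k\kappa_1},\ldots,e^{k\kappa_\ell}$ at $s_0$, divided by $\prod_ie^{k\kappa_i(s_0)}$, is a polynomial in $k$ with leading coefficient
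\[
\prod_{i<j}\{\kappa_j'(s_0)-\kappa_i'(s_0)\}\ne0 .
\]
For a large power of two $k$, the $k$-fold convolutions of these distributions are therefore linearly independent. Replacing $(D,H)$ by $(D^{(k)},H^{(k)})\in\cM$, we may assume that $H$ is outside the span of $A,B,C$. The three observed means still equal $c$.

\emph{Step 2: the counterfactual escapes.}
Choose a Lipschitz $h$ with $v_D(h)=0$ and $H(h)\ne0$. For a suitable small $s$, the function $f(y)=y-c+sh(y)$ belongs to $\cK$ and satisfies $v_D(f)=0$ and $H(f)\ne0$. Suppose that $H(f)>0$; the other case is symmetric and leads to the endpoint $0$.

Take $f_k=f$. The pairs $(T_kD,T_kH)$ belong to $\cM$. By Lemma \ref{lem:limit}(i), $T_kD$ converges to a centered probit-normal law. Under $H$, however, $S_k\to\infty$ in probability, so the mean of $T_kH$ tends to $1$.

\emph{Step 3: the limit can be taken to be $U$.}
Let $\cS$ be the set of limits in $\cD$ of sequences $D_n$ such that $(D_n,H_n)\in\cM$ and the mean of $H_n$ tends to $1$. This set is closed. It is also invariant under changes of scale and pairing, since both are continuous in total variation and preserve convergence of the mean of $H_n$ to $1$. By Step 2, $\cS$ contains a centered probit-normal law, with normal correlation $\rho\in(-1,1)$, say.

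Apply Lemma \ref{lem:limit}(i) to this law with $f(y)=\tanh\{j(y-1/2)\}$, whose three means vanish by symmetry. The resulting limit belongs to $\cS$. As $j\to\infty$, $f$ tends to the sign of $y-1/2$, and the signs of two centered normal variables with correlation $\rho$ have correlation $(2/\pi)\arcsin\rho$. Hence $\cS$ contains the centered probit-normal law with unit variances and correlation $(2/\pi)\arcsin\rho$. Because $|(2/\pi)\arcsin\rho|<|\rho|$ for $0<|\rho|<1$, iteration drives the correlation to zero. Therefore $U=N_0\in\cS$. \qed

\medskip
\noindent{\it Proof of Theorem \ref{thm:order}.}
We first show that $\Psi(D)=w_1A+w_2B+w_3C$ with constant weights. If $\cD'=\cD$, this follows from Theorem \ref{thm:method}. Suppose that $\cD'$ is defined by Condition \ref{c:mono}(a); case (b) is symmetric.

Let $D\in\cD'$ be padded, let $H=\Psi(D)$, and let $\psi\in\cK$. Then $m=v_D(\psi)$ has $m_2\le m_1$, so $N_m\in\cD'$. With $f_k=g+\psi/\sqrt k$, double invariance, Lemma \ref{lem:limit}(ii) and continuity give
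\[
T_kH=\Psi(T_kD)\to\Psi(N_m)
\]
weakly on $(0,1)$. Thus, under $H$, the variable $S_k=k^{-1/2}\sum_ig(y_i)+k^{-1}\sum_i\psi(y_i)$ converges weakly to the image of $\Psi(N_m)$ under $\Phi^{-1}$. Tightness forces $H(g)=0$. The limit is then normal, possibly degenerate, with mean $H(\psi)$. Since the limit depends only on $m$, there is a function $\Lambda$ such that
\begin{equation}\label{eq:Lambda}
\Psi(D)(\psi)=\Lambda\{v_D(\psi)\}\qquad\text{for all padded } D\in\cD' \text{ and all } \psi\in\cK .
\end{equation}

Choose a padded $D^*\in\cD'$ whose distribution functions have two properties. First, $B-A$ is nonnegative, is not identically zero, and vanishes outside an interval $J$. Second, $C-A$ vanishes on $J$ and takes both signs. Such a law is obtained by adding small smooth bumps to uniform distribution functions, taking $P$ to be a product, and padding. Integration by parts gives
\[
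m_2-m_1=-\int(B-A)(y)\,\psi'(y)\,\dd y,\qquad m_3-m_1=-\int(C-A)(y)\,\psi'(y)\,\dd y .
\]
By choosing $\psi'$ separately on and off $J$, and adding a constant to $\psi$, we see that $v_{D^*}(\cK)$ is the half-space $\{m:m_2<m_1\}$. By \eqref{eq:Lambda}, $\Lambda$ is additive and positively homogeneous on this half-space, so $\Lambda(m)=w\cdot m$ there for some $w\in\R^3$.

For every padded $D\in\cD'$ with $B\ne A$, the cone $v_D(\cK)$ lies in the same half-space, so $\Psi(D)=w_1A+w_2B+w_3C$. These laws are dense in $\cD'$, as one sees by mixing with $D^*$ and then padding. By continuity, the representation holds on $\cD'$, and $w_1+w_2+w_3=1$.

Finally, in all three cases, compare second moments in $\Psi(D^{(2)})=\Psi(D)^{(2)}$. This gives
\[
w_1\mu_A^2+w_2\mu_B^2+w_3\mu_C^2=(w_1\mu_A+w_2\mu_B+w_3\mu_C)^2
\]
on a nonempty open set of $(\mu_A,\mu_B,\mu_C)$. Hence $w_i^2=w_i$ for each $i$. As the weights sum to one, exactly one equals one and the others are zero. \qed

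\begin{thebibliography}{99}

\bibitem[Angrist and Pischke(2009)]{AP}
Angrist, J.~D. and Pischke, J.-S. (2009). \emph{Mostly Harmless Econometrics}. Princeton University Press.

\bibitem[Athey and Imbens(2006)]{AI}
Athey, S. and Imbens, G.~W. (2006). Identification and inference in nonlinear difference-in-differences models. \emph{Econometrica}, 74:431--497.

\bibitem[Bahadur and Savage(1956)]{BS}
Bahadur, R.~R. and Savage, L.~J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. \emph{Annals of Mathematical Statistics}, 27:1115--1122.

\bibitem[Bogachev(2007)]{Bog}
Bogachev, V.~I. (2007). \emph{Measure Theory}, volume II. Springer.

\bibitem[Chen and Roth(2024)]{CR}
Chen, J. and Roth, J. (2024). Logs with zeros? Some problems and solutions. \emph{Quarterly Journal of Economics}, 139:891--936.

\bibitem[Danks and Glymour(2001)]{DG}
Danks, D. and Glymour, C. (2001). Linearity properties of Bayes nets with binary variables. In \emph{Uncertainty in Artificial Intelligence}. arXiv:1301.2263.

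\bibitem[Demetrescu et~al.(2025)]{Dem}
Demetrescu, M., Frondel, M., Tomberg, L., and Vance, C. (2025). Fixed effects, lagged dependent variables, and bracketing: Cautionary remarks. \emph{Political Analysis}, 33:378--392.

\bibitem[Ding and Li(2019)]{DL}
Ding, P. and Li, F. (2019). A bracketing relationship between difference-in-differences and lagged-dependent-variable adjustment. \emph{Political Analysis}, 27:605--615.

\bibitem[Efron(1965)]{Efron}
Efron, B. (1965). Increasing properties of P\'olya frequency functions. \emph{Annals of Mathematical Statistics}, 36:272--279.

\bibitem[Fan et~al.(2024)]{FGZ}
Fan, S., Gong, M., and Zhang, K. (2024). On the recoverability of causal relations from temporally aggregated i.i.d.\ data. In \emph{International Conference on Machine Learning}. arXiv:2406.02191.

\bibitem[Gorman(1953)]{Gorman}
Gorman, W.~M. (1953). Community preference fields. \emph{Econometrica}, 21:63--80.

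\bibitem[Hainmueller(2012)]{Hain}
Hainmueller, J. (2012). Entropy balancing for causal effects. \emph{Political Analysis}, 20:25--46.

\bibitem[Huang(2026)]{Huang}
Huang, X. (2026). A unified theory of scale. arXiv:2611.38433.

\bibitem[Luo et~al.(2026)]{LSZ}
Luo, G., Sun, B., and Zhang, K. (2026). On the recoverability of causal relations from bulk gene expression data. arXiv:2606.00568.

\bibitem[Manski and Pepper(2000)]{MP}
Manski, C.~F. and Pepper, J.~V. (2000). Monotone instrumental variables: With an application to the returns to schooling. \emph{Econometrica}, 68:997--1010.

\bibitem[Park and Sasaki(2024)]{PS}
Park, Y. and Sasaki, Y. (2024). Matching $\le$ hybrid $\le$ difference in differences. arXiv:2411.07952.

\bibitem[Prokhorov(1952)]{Prok}
Prokhorov, Yu.~V. (1952). A local theorem for densities. \emph{Doklady Akademii Nauk SSSR}, 83:797--800.

\bibitem[Reznick(2003)]{Rez}
Reznick, B. (2003). Patterns of dependence among powers of polynomials. In \emph{Algorithmic and Quantitative Real Algebraic Geometry}. American Mathematical Society.

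\bibitem[Roth and Sant'Anna(2023)]{RS}
Roth, J. and Sant'Anna, P.~H.~C. (2023). When is parallel trends sensitive to functional form? \emph{Econometrica}, 91:737--747.

\bibitem[Van Campenhout and Cover(1981)]{VC}
Van Campenhout, J.~M. and Cover, T.~M. (1981). Maximum entropy and conditional probability. \emph{IEEE Transactions on Information Theory}, 27:483--489.

\end{thebibliography}

\end{document}
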